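# Deep Homomorphism Networks with Finite Saturated Vocabularies Count Exactly What They Generate

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-th order deep homomorphism network separates two graphs exactly when some pattern generated from its vocabulary has different homomorphism counts in them. This does not tell us which counts the network determines, since the generated counts can imply others. We answer that question at every order for finite *saturated* vocabularies, whose main requirement is closure under merging pattern vertices into labelled vertices. With such a vocabulary, $k$-DHN and $k$-FDHN determine the count of a graph if and only if they generate it, up to isolated vertices. Every finite vocabulary has a finite saturation. Consequently, a network with any finite vocabulary determines the count of a $(k+1)$-connected graph only if that graph, minus at most $2k$ vertices, is an induced subgraph of one vocabulary pattern. For infinite saturated vocabularies closed under parallel composition, we reduce the problem to a single layer. We also prove that the homomorphism-distinguishing closure commutes with bounded $\mathcal H$-treewidth for every hereditary class $\mathcal H$. Ordinary Cai–Fürer–Immerman pairs cannot prove our main theorem. We equip them with *probes*, which cancel unwanted parity certificates.

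## 1 Introduction

### 1.1 Background and Motivation

The homomorphism counts that a graph neural network determines are a standard measure of its expressive power [18]. For the Weisfeiler–Leman (WL) hierarchy they are known exactly. The $k$-WL test determines the counts of all graphs of treewidth less than $k$ [7], and of no others [13].

Maehara [11], extending [12], introduced networks with two parameters: a number $k$ of labels and a vocabulary $\mathcal P$ of patterns. Their distinguishing power is that of the graphs generated from $\mathcal P$. This is the analogue of the first half of the WL result. The second half is missing, and without it a larger generated class need not give a stronger network. Problem 6.1 of [11] asks when it does. Barceló et al. [2] obtained partial answers to the corresponding question for message passing with pattern features.

There are two obstacles. First, hidden dependencies between counts do exist (Example 3.7). Even closure under minors and disjoint unions does not exclude them [9], which has prompted a search for other sufficient conditions [6]. Second, the standard lower-bound tool is too weak. A network can separate the Cai–Fürer–Immerman (CFI) pair [3] over a graph whose count it does not determine (Example 3.6).

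### 1.2 Contributions

**Exact counting power at every order.** For every finite saturated vocabulary (Definition 3.1), $k$-DHN and $k$-FDHN count exactly the graphs they generate, up to isolated vertices (Theorem 3.2). This solves [11, Problem 6.1] whenever the smaller closure has such a vocabulary. It also decides which homomorphism and subgraph counts these networks determine.

**A limit for all finite vocabularies.** Saturation gives an upper bound that needs no closure hypothesis. To count a $(k+1)$-connected motif, a finite vocabulary must already contain all but $2k$ of its vertices inside one pattern (Corollary 3.4).

**Independence of the two axes.** For saturated vocabularies closed under parallel composition, every hidden dependency comes from a single layer (Theorem 4.1). Similarly, attaching motifs from a hereditary class to a bounded-treewidth skeleton commutes with taking the closure (Theorem 4.2).

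**CFI graphs with probes.** Roberson [15] showed that a pattern separates a CFI pair exactly when it has a certain parity certificate. We construct pairs for which the certificate must also pass prescribed tests on connected parts of the base graph (Theorem 5.1). A duality theorem turns the surviving certificates into constructions (Appendix B).

All results concern graphs without features and the main model of [11], in which a pattern has one in-tuple and one out-tuple.

## 2 Preliminaries

### 2.1 Graphs and Homomorphisms

Graphs are finite and simple unless stated otherwise. We write $G\equiv_{\mathcal F}H$ if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$. The *homomorphism-distinguishing closure* $\mathrm{cl}(\mathcal F)$ consists of the graphs $F$ for which $G\equiv_{\mathcal F}H$ implies $\hom(F,G)=\hom(F,H)$ [15]. A class is *hereditary* if it is closed under induced subgraphs. The set of entries of a tuple $\mathbf x$ is written $\{\mathbf x\}$.

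We use three results of Seppelt [16, Lemma 6 and Theorems 7 and 14].

- **(S1)** If $\equiv_{\mathcal F}$ determines a finite linear combination of counts of pairwise non-isomorphic graphs, then each graph with a nonzero coefficient lies in $\mathrm{cl}(\mathcal F)$.
- **(S2)** If $\mathcal F$ is closed under deleting connected components, then so is $\mathrm{cl}(\mathcal F)$.
- **(S3)** If $\mathcal F$ is hereditary, then so is $\mathrm{cl}(\mathcal F)$.

### 2.2 Pattern Closures

We follow [11]. A *$k$-labelled graph* has a distinguished $k$-tuple of vertices. A *connector* has two, its *in-labels* and *out-labels*. Entries may repeat. The labelled vertices of a connector are its *terminals*, and the others are *inner*. A connector is *local* if its two tuples are equal. Its *kernel* $\hom(P,(G,\mathbf u,\mathbf v))$ counts the homomorphisms that send the two tuples to $\mathbf u$ and $\mathbf v$. A *vocabulary* is a set of connectors, taken up to isomorphism.

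There are three operations on $k$-labelled graphs.

- *Series composition* $Q\triangleright P$ joins the labels of $Q$ to the out-labels of $P$ and retains the in-labels.
- *Gluing* $Q_1\odot Q_2$ joins corresponding labels.
- For $k\ge2$, *auxiliary gluing* $\circledast(Q_1,\dots,Q_k)$ renames label $i$ of $Q_i$ as $*$, joins labels of equal name, and forgets $*$.

A composite with a loop is undefined and has count zero. The counts satisfy

$$
\begin{aligned}
\hom(Q\triangleright P,(G,\mathbf u))&=\sum_{\mathbf v}\hom(P,(G,\mathbf u,\mathbf v))\hom(Q,(G,\mathbf v)),\\
\hom(Q_1\odot Q_2,(G,\mathbf u))&=\hom(Q_1,(G,\mathbf u))\hom(Q_2,(G,\mathbf u)),\\
\hom(\circledast(Q_1,\dots,Q_k),(G,\mathbf u))&=\sum_w\prod_i\hom(Q_i,(G,\mathbf u[i\leftarrow w])).
\end{aligned}\tag{1}
$$

Let $I$ consist of $k$ distinct isolated labelled vertices. We treat both architectures together. For $k$-DHN, let $\langle\mathcal P\rangle$ be generated from $I$ by gluing and by series composition with members of $\mathcal P$, and put $b=k$. For $k$-FDHN, also allow $\circledast$ and put $b=k+1$.

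By [11, Theorems 3.2 and 4.4], the network fails to distinguish $G$ from $H$ exactly when $G\equiv_{\langle\mathcal P\rangle}H$. We therefore say that it *counts* $F$ if $F\in\mathrm{cl}(\langle\mathcal P\rangle)$.

Let $\mathrm{Gen}(\mathcal P)$ be the class of graphs that agree, up to isolated vertices, with the underlying graph of a member of $\langle\mathcal P\rangle$. Since $I$ determines the order of the host, $\mathrm{cl}(\mathrm{Gen}(\mathcal P))=\mathrm{cl}(\langle\mathcal P\rangle)$.

## 3 Saturated Vocabularies

### 3.1 Reducts

Let $P$ be a connector. Choose a set $K$ of inner vertices to *keep*. Choose a map $\alpha$ on $V(P)\setminus K$, each of whose values is taken at some terminal. Identify vertices with equal $\alpha$-values, carrying the labels along and discarding loops and repeated edges. Finally, delete any set of edges between terminals. The result is a *reduct* of $P$. A reduct of a reduct is a reduct.

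The *reversal* of a connector exchanges its two tuples. Let $J$ be the connector with $2k$ distinct terminals, no inner vertices and no edges. We call its reducts *wirings*. Wirings permute, duplicate, identify and forget labels, and place labels on fresh isolated vertices.

**Definition 3.1.** A vocabulary is *saturated* if it contains $J$ and is closed under reducts and reversal. We write $\mathrm{sat}(\mathcal P)$ for the least saturated vocabulary containing $\mathcal P$.

If $\mathcal P$ is finite, so is $\mathrm{sat}(\mathcal P)$. Saturation leaves $k$ unchanged, and the graph on the inner vertices of each new connector is an induced subgraph of an old one.

### 3.2 The Closure Theorem

**Theorem 3.2.** *Let $\mathcal P$ be a finite saturated vocabulary. For $k$-DHN with $k\ge1$ and for $k$-FDHN with $k\ge2$,*
$$\mathrm{cl}(\langle\mathcal P\rangle)=\mathrm{Gen}(\mathcal P).$$

*Proof.* Probes force each connector in a parity certificate to act through one of its reducts, and duality then gives a construction; see Appendix C.2. □

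**Corollary 3.3.** *Consider a network with a finite saturated vocabulary $\mathcal P$.*

1. *It is at least as expressive as a network with vocabulary $\mathcal P'$, of any order and either architecture, if and only if $\mathrm{Gen}(\mathcal P')\subseteq\mathrm{Gen}(\mathcal P)$.*
2. *It determines the number of subgraphs isomorphic to $F$ if and only if every loopless quotient of $F$ lies in $\mathrm{Gen}(\mathcal P)$.*
3. *Whether it counts $F$ is decidable from $\mathcal P$ and $F$.*

*Proof.* Item 1 follows from Theorem 3.2. The subgraph count of $F$ is a linear combination of the counts of its loopless quotients, all with nonzero coefficients [4], so (S1) gives item 2. For item 3, see Appendix C.2. □

**Corollary 3.4.** *Let $\mathcal P$ be any finite nonempty vocabulary. Suppose that $k$-DHN or $k$-FDHN with $\mathcal P$ counts a $(k+1)$-connected graph $F$. Then deleting at most $2k$ vertices from $F$ leaves a graph induced by inner vertices of a single connector in $\mathcal P$.*

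*Proof.* See Appendix C.2. □

**Example 3.5 (Clique features).** Take the wirings, together with all local connectors whose inner vertices form a clique of size at most $q$ joined to every terminal. This vocabulary is saturated. It supplies each tuple with the clique counts of its common neighbourhood. Up to isolated vertices, the countable graphs are exactly those obtained as follows. Start with a graph that has a tree decomposition with bags of size at most $b$. Add disjoint cliques of size at most $q$, each joined completely to between one and $k$ vertices of a bag. For $q=0$, this recovers Neuen's theorem [13].

**Example 3.6 (CFI pairs do not suffice).** Let $F=K_{2k+3}$, and let $Q$ be obtained by subdividing every edge of $F$ twice. Take the saturation of a connector consisting of $Q$ and isolated terminals. Its inner graphs are triangle-free, so the network does not count $F$, by Corollary 3.4.

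No ordinary CFI pair witnesses this. By [15, Theorem 3.13], a graph separates the CFI pair over a connected base exactly when it has a weak oddomorphism to that base (see Section 5). Such maps are surjective, so the only base whose pair $F$ separates is $F$ itself. Mapping each subdivided edge $uv$ along $u,v,u,v$ is an oddomorphism $Q\to F$. Hence the network also separates that pair.

**Example 3.7 (Saturation cannot be dropped).** Let $k=1$. Take $J$, the edge from in-label to out-label, and the local connector whose terminal is adjacent to one vertex of an inner triangle. Let $F$ be two disjoint triangles joined by an edge. In a generated graph no edge joins two different triangles, so $F$ is not generated.

Nevertheless, the network counts $F$. Given two hosts, choose a polynomial $p(z)=\sum_jp_jz^j$ such that $A=A^2p(A)$ for both adjacency matrices $A$. If $\tau$ is the vector of rooted triangle counts, then
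$$\hom(F,G)=\tau^{\mathsf T}A\tau=\sum_jp_j\,(A\tau)^{\mathsf T}A^j(A\tau).$$
Each $(A\tau)^{\mathsf T}A^j(A\tau)$ is the count of a generated graph.

## 4 Infinite Vocabularies

### 4.1 Reduction to One Layer

The *layer closure* $\overline{\mathcal P}$ consists of the connectors whose kernel is determined pointwise by the kernels of $\mathcal P$. That is, $P'\in\overline{\mathcal P}$ if any two hosts $(G,\mathbf u,\mathbf v)$ and $(H,\mathbf u',\mathbf v')$ that agree on the kernels of $\mathcal P$ also agree on that of $P'$.

The *parallel composition* of two connectors joins their corresponding in-labels and their corresponding out-labels. It is undefined if this creates a loop. Its kernel is the product of the two kernels.

**Theorem 4.1.** *For every saturated $\mathcal P$ and either architecture, $\mathrm{cl}(\langle\mathcal P\rangle)\subseteq\mathrm{Gen}(\overline{\mathcal P})$. Equality holds if $\mathcal P$ is also closed under parallel composition.*

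*Proof.* Two labelled hosts that fool one layer serve as a probe; see Appendix C.3. □

### 4.2 Skeletons and Motifs

The *torso* of $F$ on $X\subseteq V(F)$ is obtained from $F[X]$ by making the neighbourhood of each component of $F-X$ a clique. Let $\mathcal W_w(\mathcal H)$ consist of the graphs $F$ with a set $X$ such that the torso has treewidth at most $w$ and every component of $F-X$ lies in $\mathcal H$. These are the graphs of $\mathcal H$-treewidth at most $w$ [8].

**Theorem 4.2.** *For every hereditary class $\mathcal H$ and every $w\ge0$,*
$$\mathrm{cl}(\mathcal W_w(\mathcal H))=\mathcal W_w(\mathrm{cl}(\mathcal H)).$$

*Proof.* The class $\mathcal W_w(\mathcal H)$ is generated by a saturated vocabulary; see Appendix C.4. □

**Example 4.3 (Finiteness cannot be dropped from Theorem 3.2).** Let $\mathcal H$ be the class of triangle-free graphs. Substituting $A=A^2p(A)$ on every edge expresses any count, on two given hosts, through counts of triangle-free subdivisions. Thus $\mathrm{cl}(\mathcal H)$ contains all graphs, although $K_{w+4}\notin\mathcal W_w(\mathcal H)$.

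## 5 CFI Graphs with Probes

Fix a connected graph $F$ with at least one edge. Let $Q$ be a loopless multigraph with a homomorphism $\psi\colon Q\to F$. We call $\psi(a)$ the *colour* of $a$. A *flow* is a pair $(U,M)$, with $U\subseteq V(Q)$ and $M\subseteq E(Q)$, such that

$$|\{f\in M: a\in f,\ \psi(f)=e\}|\equiv[a\in U]\pmod 2\tag{2}$$

for every vertex $a$ and every edge $e$ of $F$ at $\psi(a)$. Summing (2) over a colour class shows that all the numbers $|U\cap\psi^{-1}(v)|$ and $|M\cap\psi^{-1}(e)|$ have the same parity. The flow is *odd* if this parity is odd. The maps $\psi$ that carry an odd flow are Roberson's *weak oddomorphisms* [15].

A *region* is a nonempty set $R\subseteq V(F)$ inducing a connected subgraph. An *$R$-piece* is a component $C$ of $Q[\psi^{-1}(R)]$. By (2), the parity of $|U\cap C\cap\psi^{-1}(v)|$ is the same for all $v\in R$. The piece is *odd* if this parity is odd.

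Let $X$ be a graph with a homomorphism to $F$, in which the vertices with colours outside $R$ form a single copy of $F-R$. Let $h(C,X)$ count the colour-preserving homomorphisms to $X$ from $C$ together with its incident edges. A pair $(X^0,X^1)$ of such graphs *detects* $C$ if $h(C,X^0)\ne h(C,X^1)$. It is a *probe at $R$* if it detects $R$ itself, viewed as the $R$-piece of the identity map on $F$. A flow *passes* the probe if the probe detects every odd $R$-piece.

**Theorem 5.1.** *For every finite family of probes there are simple graphs $G_0,G_1$ such that:*

1. *$\hom(F,G_0)\ne\hom(F,G_1)$;*
2. *if $\hom(Q,G_0)\ne\hom(Q,G_1)$, then some homomorphism $Q\to F$ carries an odd flow that passes all the probes.*

*Proof.* Let the probes be $(X_s^0,X_s^1)$, at regions $R_s$. Choose vertices $r_s\in R_s$ and $\hat u\in V(F)$.

*The base.* Define a graph $B$ as follows. A vertex of colour $v$ is a tuple $y=(v,(y_s)_{s:\,v\in R_s})$, where $y_s$ is a vertex of colour $v$ in the disjoint union $X_s^0\sqcup X_s^1$. Vertices $y,y'$ of colours $v,v'$ are adjacent if $vv'\in E(F)$ and, for every $s$:

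- if $v,v'\in R_s$, then $y_s$ is adjacent to $y'_s$;
- if only $v$ lies in $R_s$, then $y_s$ has a neighbour of colour $v'$, and symmetrically if only $v'$ does.

Let $\sigma(y)$ be the parity of the number of $s$ with $r_s=v$ and $y_s\in X_s^1$.

A lift of $\psi$ to $B$ consists of independent choices, one for each $s$ and each $R_s$-piece $C$. Each choice is an index $i\in\{0,1\}$ and a map counted by $h(C,X_s^i)$. Hence, for every flow $(U,M)$,

$$
\Phi(\psi,U):=\sum_{\varphi\text{ lifts }\psi}(-1)^{\sum_{a\in U}\sigma(\varphi(a))}
=\prod_s\ \prod_{R_s\text{-pieces }C}\bigl(h(C,X_s^0)\pm h(C,X_s^1)\bigr),\tag{3}
$$

where the sign is negative exactly for the odd pieces.

*The hosts.* For $t\in\{0,1\}$, the vertices of $G_t$ are the pairs $(y,\xi)$. Here $y\in V(B)$ has some colour $v$, and $\xi$ assigns a bit to each edge of $F$ at $v$, subject to
$$\textstyle\sum_e\xi_e\equiv\sigma(y)+t\,[v=\hat u]\pmod 2.$$
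Join $(y,\xi)$ to $(y',\xi')$ if $yy'\in E(B)$ and $\xi_{vv'}=\xi'_{vv'}$.

The homomorphisms $Q\to G_t$ above a lift $\varphi$ are the solutions of a linear system over $\mathbb F_2$. It has $d_\psi=\sum_a\deg_F\psi(a)$ unknowns, and one equation for each vertex and each edge of $Q$. Write the indicator of each equation $\ell=0$ as $(1+(-1)^\ell)/2$, and expand the product. The terms are indexed by pairs $(U,M)$, and the sum of a term over the unknowns vanishes unless (2) holds. A surviving term depends on $t$ through the factor $(-1)^{t|U\cap\psi^{-1}(\hat u)|}$. Therefore

$$
\hom(Q,G_0)-\hom(Q,G_1)=\sum_\psi2^{\,d_\psi+1-|V(Q)|-|E(Q)|}\sum_{(U,M)\text{ odd flow}}\Phi(\psi,U).\tag{4}
$$

By (3), a nonzero term of (4) comes from a flow that passes every probe. This proves item 2.

If $Q=F$, an odd flow forces $\psi$ to be an automorphism and $(U,M)=(V(F),E(F))$. All terms of (4) are then the same positive multiple of $\prod_s(h(R_s,X_s^0)-h(R_s,X_s^1))$, which is nonzero. This proves item 1. □

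## 6 Conclusion

For finite saturated vocabularies, the pattern algebra of [11] is a complete calculus: a count is determined precisely when its pattern can be constructed. For other finite vocabularies, including those in the experiments of [11], we obtain the bounds $\mathrm{Gen}(\mathcal P)\subseteq\mathrm{cl}(\langle\mathcal P\rangle)\subseteq\mathrm{Gen}(\mathrm{sat}(\mathcal P))$, but not an exact description. Our uncrossing argument uses the fact that a connector has only two label tuples.

**Problem 6.1.** *Does an analogue of Theorem 3.2 hold for the multi-port connectors of [11, Appendix F.6]?*

## A Related Work

### A.1 Counting power of graph neural networks

Zhang et al. [18] and Zhou and Zhang [19] determine the counting power of several families of WL variants using CFI-type graphs and pursuit games. Barceló et al. [2] characterise message passing with pattern features by pattern trees. They give separate sufficient conditions for a new pattern to be redundant and for it to add power. The per-pattern criterion of [11, Appendix F] decides whether a finite vocabulary separates a given CFI pair. Example 3.6 shows that this does not decide which graphs it counts.

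### A.2 Homomorphism-distinguishing closedness

The usual route to closedness is closure under weak oddomorphisms [15, 13]. Neuen and Seppelt [14] show that, for suitable classes, this property passes to bounded deletion distance, bounded elimination distance, 1-sums and 2-sums. Our classes need not have it. Theorem 4.2 transfers closedness itself, whatever its cause. Classes with finitely many connected components up to isomorphism are handled by linear algebra [10, 16]. Our probes bring that kind of argument, including the familiar use of blow-ups and interpolation, inside the CFI construction. The linear system in Theorem 5.1 is Roberson's [15].

### A.3 Width duality

Appendix B follows the shifting method used for treewidth duality and its abstractions [17, 1, 5]. What is specific to our setting is that shifting and uncrossing turn a connector into one of its reducts.

## B Tangles for a Saturated Vocabulary

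Fix a saturated vocabulary $\mathcal Q$, possibly infinite, and a connected graph $F$ with edge set $E\ne\emptyset$. For $S\subseteq E$, let $V(S)$ be its set of endpoints and put $\partial S=V(S)\cap V(E\setminus S)$. Every path from $V(S)$ to $V(E\setminus S)$ meets $\partial S$. We call $S$ a *side* if $|\partial S|\le k$.

Let $D\subseteq E$ and $\mathbf x,\mathbf y\in V(F)^k$ satisfy $\partial D\subseteq\{\mathbf x\}\cup\{\mathbf y\}$. We write $F[D,\mathbf x,\mathbf y]$ for the connector with vertices $V(D)\cup\{\mathbf x\}\cup\{\mathbf y\}$, edges $D$, in-labels $\mathbf x$ and out-labels $\mathbf y$.

A *star* is a list $(S_0,\dots,S_t)$ of pairwise disjoint, possibly empty sides of one of two kinds.

- In a *bag star*, $\bigcup_iS_i=E$ and $|\bigcup_i\partial S_i|\le b$.
- In a *connector star*, $t=1$ and there are tuples with $\partial S_0\subseteq\{\mathbf x\}$, $\partial S_1\subseteq\{\mathbf y\}$ and $F[E\setminus(S_0\cup S_1),\mathbf x,\mathbf y]\in\mathcal Q$.

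Since $\mathcal Q$ is closed under reversal, every reordering of a star is a star.

A family of sides is *downward closed* if it contains every side included in one of its members. A *$\mathcal Q$-tangle* is a downward closed family $\mathcal T$ of sides that contains $S$ or $E\setminus S$ for every side $S$, and does not contain all members of any star. As $(E)$ is a star, $E\notin\mathcal T$ and $\emptyset\in\mathcal T$.

### B.1 Existence

Given a family $\mathcal A$ of sides, define the *$\mathcal A$-derivable* sides inductively. Members of $\mathcal A$ are derivable. If $(S_0,\dots,S_t)$ is a star and $S_1,\dots,S_t$ are derivable, then so is $E\setminus S_0$.

The empty side is always derivable, and a derivation of $S$ uses only subsets of $S$. If a side $S$ and its complement are both derivable, then so is $E$, by the star $(\emptyset,S,E\setminus S)$.

**Lemma B.1.** *If $E$ is derivable from the empty family, then $F\in\mathrm{Gen}(\mathcal Q)$.*

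*Proof.* Let $S$ be a side with $\partial S\subseteq\{\mathbf x\}$. Form $Q(S,\mathbf x)$ from the graph $(V(S),S)$ by adding an isolated copy of each vertex in $\{\mathbf x\}\setminus\partial S$. Put label $i$ on $x_i$ if $x_i\in\partial S$, and on its copy otherwise. Call $S$ *built* if $Q(S,\mathbf x)\in\langle\mathcal Q\rangle$ up to unlabelled isolated vertices. Wirings show that this does not depend on $\mathbf x$, and that $\emptyset$ is built.

Let $(S_0,\dots,S_t)$ be a star with $S_1,\dots,S_t$ built. We show that $S=E\setminus S_0$ is built. It suffices to generate $(V(S),S)$, up to isolated vertices, with all of $\partial S$ labelled. A wiring then moves the surplus labels.

For a connector star, put $D=S\setminus S_1$ and take $Q(S_1,\mathbf y)\triangleright F[D,\mathbf x,\mathbf y]$. The edges are joined correctly because $V(D)\cap V(S_1)\subseteq\partial S_1$. Each vertex of $\partial S$ lies in $V(D)\cup\partial S_1$ and so carries its in-label.

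For a bag star, put $Z=\bigcup_i\partial S_i$. A vertex shared by two members lies in both of their boundaries. If $|Z|\le k$, choose $\mathbf x$ containing $Z$ and glue the graphs $Q(S_j,\mathbf x)$ for $j\ge1$.

If $|Z|=k+1$, then $\circledast$ is available. Choose $w\in Z\setminus\partial S_0$, and let $\mathbf x$ enumerate $Z\setminus\{w\}$. Assign each $S_j$, $j\ge1$, to one of the tuples $\mathbf x,\mathbf x[1\leftarrow w],\dots,\mathbf x[k\leftarrow w]$ that contains its boundary. Gluing within these groups gives $Q_0,Q_1,\dots,Q_k$, where an empty group gives $I$. Take $Q_0\odot\circledast(Q_1,\dots,Q_k)$. □

**Lemma B.2 (Shifting).** *Let $\mathcal A$ be downward closed, and let $A\subseteq L\subseteq E$ with $\partial L\ne\emptyset$. Suppose there are disjoint paths $W_v$, for $v\in\partial L$, such that $W_v$ joins $v$ to $V(A)$ and meets $V(E\setminus L)$ only in $v$. If $S$ is $\mathcal A$-derivable and disjoint from $A$, then $S\setminus L$ is $\mathcal A$-derivable.*

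*Proof.* Let $\pi$ fix $V(E\setminus L)$ pointwise, send each $W_v$ to $v$, and send all remaining vertices into $\partial L$. For every edge set $S'$ disjoint from $A$,

$$\partial(S'\setminus L)\subseteq\pi(\partial S').\tag{5}$$

Indeed, let $v\in\partial(S'\setminus L)$. If $v\notin\partial L$, then no edge at $v$ lies in $L$, so $v\in\partial S'$ and $\pi(v)=v$. If $v\in\partial L$, then $W_v$ joins $V(S')$ to $V(E\setminus S')$ and therefore meets $\partial S'$.

In particular, $S\setminus L$ is a side. We induct on the derivation of $S$. If $S\in\mathcal A$, then $S\setminus L\in\mathcal A$. Otherwise $S=E\setminus S_0$ arises from a star, and it suffices to show that
$$(S_0\cup L,\ S_1\setminus L,\dots,S_t\setminus L)$$
is a star. By (5), applied to $S,S_1,\dots,S_t$, each new boundary lies in the $\pi$-image of the old one. This settles bag stars.

For a connector star with connector $F[D,\mathbf x,\mathbf y]$, we show that $F[D\setminus L,\pi\mathbf x,\pi\mathbf y]$ is a reduct. Keep the inner vertices outside $V(L)$. Apply $\pi$ to the terminals and to the inner vertices in $\partial L$. This is permitted: for such an inner vertex $v$, the path $W_v$ meets $\partial D$, so $v$ is the image of a terminal. Merge the other inner vertices into any terminal. The edges of $D\setminus L$ are unchanged. The edges of $D\cap L$ have no kept endpoint, so they can be removed. □

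**Proposition B.3.** *If $F\notin\mathrm{Gen}(\mathcal Q)$, then $F$ has a $\mathcal Q$-tangle.*

*Proof.* By Lemma B.1, there is a maximal downward closed family $\mathcal T$ from which $E$ is not derivable. It contains $\emptyset$. It contains no star, since otherwise both $S_0$ and $E\setminus S_0$ would be derivable.

Suppose that $\mathcal T$ contains neither a side $S$ nor its complement. Choose inclusion-minimal sides $A\subseteq S$ and $A'\subseteq E\setminus S$ outside $\mathcal T$. Both are nonempty.

We first show that $E\setminus A$ is $\mathcal T$-derivable. By maximality, $E$ has a derivation from $\mathcal T\cup\{A\}$. This derivation uses the assumption $A$ exactly once, because the members of a star are disjoint. Follow it from $E$ down to that use. We claim that each side on the way has a $\mathcal T$-derivable complement. This holds for $E$. Suppose it holds for $E\setminus S_0$, and that the path continues to $S_1$ in the star $(S_0,\dots,S_t)$. Then $S_0,S_2,\dots,S_t$ are $\mathcal T$-derivable, and reordering the star derives $E\setminus S_1$. This proves the claim. In the same way, $E\setminus A'$ is $\mathcal T$-derivable.

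Let $Y$ be a smallest vertex set meeting all $V(A)$–$V(A')$ paths, including trivial ones. It is nonempty because $F$ is connected. Let $L$ consist of $A$ and all edges incident with a vertex reachable from $V(A)\setminus Y$ in $F-Y$. Then $L\cap A'=\emptyset$ and $\partial L\subseteq Y$. Since $\partial L$ also meets all these paths, $\partial L=Y$.

Menger's theorem gives $|Y|$ disjoint $V(A)$–$V(A')$ paths, each meeting $Y$ exactly once. Cutting them at $Y$ gives the paths required by Lemma B.2, both for $(A,L)$ and for $(A',E\setminus L)$. Shifting $E\setminus A$ derives $E\setminus L$, and shifting $E\setminus A'$ derives $L$. Hence $E$ is $\mathcal T$-derivable, a contradiction. □

### B.2 Overlapping Sides

**Lemma B.4 (Uncrossing).** *Let $\mathcal T$ be a $\mathcal Q$-tangle.*

1. *If $S_0,\dots,S_t\in\mathcal T$ and $|\bigcup_i\partial S_i|\le b$, then $\bigcup_iS_i\ne E$.*
2. *If $S_0,S_1\in\mathcal T$, $\partial S_0\subseteq\{\mathbf x\}$, $\partial S_1\subseteq\{\mathbf y\}$ and $F[D,\mathbf x,\mathbf y]\in\mathcal Q$, then $S_0\cup D\cup S_1\ne E$.*

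*Proof.* For $S_0,S_1\in\mathcal T$, put
$$N_0=\partial S_0\setminus V(E\setminus S_1),\qquad N_1=\partial S_1\setminus V(E\setminus S_0).$$
Then

$$\partial(S_1\setminus S_0)\subseteq(\partial S_1\setminus N_1)\cup N_0.\tag{6}$$

To see this, take a vertex on the left. It has an edge in $S_1\setminus S_0$, so it is not in $N_1$. If it has an edge outside $S_1$, it lies in $\partial S_1$. Otherwise it has an edge in $S_0\cap S_1$ and lies in $N_0$.

By symmetry, using reversal in item 2, assume $|N_0|\le|N_1|$. By (6), $S_1\setminus S_0$ is a side, so it lies in $\mathcal T$.

For item 1, apply this replacement to overlapping pairs until none remain. The union of the sides is unchanged, and the union of their boundaries does not grow. A cover of $E$ would therefore give a bag star in $\mathcal T$.

For item 2, suppose that $S_0\cup D\cup S_1=E$, and put $D'=D\setminus(S_0\cup S_1)$. Let $\pi$ send some $|N_0|$ vertices of $N_1$ bijectively to $N_0$ and fix the other terminals. All edges at a vertex of $N_1$ lie in $S_0$, so $\pi$ fixes $\partial S_0$ and every terminal in $V(D')$. Hence $\partial S_0\subseteq\{\pi\mathbf x\}$, and (6) gives $\partial(S_1\setminus S_0)\subseteq\{\pi\mathbf y\}$.

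An inner vertex of $F[D,\mathbf x,\mathbf y]$ lies in none of $\partial D,\partial S_0,\partial S_1$. Thus either all or none of its edges lie in $D'$. Keep the vertices of the first kind, merge those of the second kind into any terminal, and apply $\pi$ to the terminals. This exhibits $F[D',\pi\mathbf x,\pi\mathbf y]$ as a reduct. So $(S_0,S_1\setminus S_0)$ is a connector star in $\mathcal T$, a contradiction. □

## C Proofs of the Closure Theorems

### C.1 Traces

Fix a construction of $Q\in\langle\mathcal P\rangle$. We retain parallel edges, which changes no homomorphism count. Then $E(Q)$ is the disjoint union of the edge sets of the connector copies used. Fix a homomorphism $\psi$ from $Q$ to a connected graph $F$ with an edge, and a flow $(U,M)$.

Let $Q'$ be an intermediate pattern of the construction or a connector copy. Let $O(Q')$ be the set of edges of $F$ with an odd number of preimages in $M\cap E(Q')$. Unlabelled vertices of $Q'$ receive no further edges or identifications. Hence, if $v$ is not the colour of a label of $Q'$, then (2) gives

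$$[e\in O(Q')]\equiv|U\cap V(Q')\cap\psi^{-1}(v)|\pmod 2\qquad\text{for every edge }e\text{ at }v.\tag{7}$$

So $\partial O(Q')$ consists of label colours. The *trace* of a connector copy $P$, whose two tuples have colours $\mathbf x$ and $\mathbf y$, is $F[O(P),\mathbf x,\mathbf y]$.

**Lemma C.1.** *If a region $R$ consists of inner vertices of the trace of $P$, then some odd $R$-piece consists of inner vertices of $P$.*

*Proof.* No terminal of $P$ has its colour in $R$. Hence the inner vertices of $P$ with colours in $R$ form a union of $R$-pieces. By (7), for $v\in R$, an odd number of these vertices lie in $U$ and have colour $v$. One of the pieces is therefore odd. □

**Proposition C.2.** *Let $\mathcal P$ and $\mathcal Q$ be saturated. Suppose that every connected $F$ with an edge has a finite family of probes with this property: for every member of $\langle\mathcal P\rangle$, every odd flow that passes the probes has all its traces in $\mathcal Q$. Then no graph with a $\mathcal Q$-tangle lies in $\mathrm{cl}(\langle\mathcal P\rangle)$, and $\mathrm{cl}(\langle\mathcal P\rangle)\subseteq\mathrm{Gen}(\mathcal Q)$.*

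*Proof.* Suppose that $F\in\mathrm{cl}(\langle\mathcal P\rangle)$ has a $\mathcal Q$-tangle $\mathcal T$. The hosts of Theorem 5.1 differ on $F$, so they differ on some $Q\in\langle\mathcal P\rangle$. Thus $Q$ carries an odd flow with all traces in $\mathcal Q$.

We show by induction that $O(Q')\in\mathcal T$ for every intermediate pattern $Q'$. This holds for $O(I)=\emptyset$. If it first fails at $Q'$, then $S_0=E\setminus O(Q')$ lies in $\mathcal T$.

- Suppose $Q'$ is a gluing or an auxiliary gluing. Then $O(Q')$ is the symmetric difference of the sets of its operands. These sets and $S_0$ cover $E$, and their boundaries lie among at most $b$ colours. This contradicts Lemma B.4(1).
- Suppose $Q'=Q''\triangleright P$. Then $O(Q')=O(Q'')\mathbin\triangle O(P)$, so $S_0\cup O(P)\cup O(Q'')=E$. This contradicts Lemma B.4(2).

The flow is odd, so $O(Q)=E$. But $E\notin\mathcal T$. This contradiction proves the first assertion.

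The class $\mathrm{Gen}(\mathcal P)$ is closed under deleting components: replace each connector copy by the reduct retaining only the inner vertices and edges of the remaining components. By (S2), every component of a graph in $\mathrm{cl}(\langle\mathcal P\rangle)$ lies in that closure. By the first assertion and Proposition B.3, each component with an edge lies in $\mathrm{Gen}(\mathcal Q)$. Finally, $\mathrm{Gen}(\mathcal Q)$ is closed under disjoint unions, since we can move all labels to fresh vertices and glue. □

### C.2 Finite Vocabularies

*Proof of Theorem 3.2.* We apply Proposition C.2 with $\mathcal Q=\mathcal P$. Let $N$ bound the number of vertices of the connectors in $\mathcal P$.

*The probes.* For a region $R$, let $F_R^{(\lambda)}$ be $F$ with each vertex of $R$ replaced by $\lambda$ pairwise non-adjacent twins. Then $h(C,F_R^{(\lambda)})=\lambda^{|C|}$ for every $R$-piece $C$. Put
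$$p_R(z)=\prod_{|R|<n\le N}(z-2^n)=\sum_jc_jz^j.$$
Form $X^0$ from $F-R$ by attaching $c_j$ copies of $F_R^{(2^j)}$ along $F-R$, for each $c_j>0$. Form $X^1$ in the same way, using $-c_j$ copies for each $c_j<0$. A piece is connected, so it maps into a single copy. Therefore
$$h(C,X^0)-h(C,X^1)=p_R(2^{|C|}).$$
This pair detects $R$, and it detects no piece with $|R|<|C|\le N$. We use one such probe for every region.

*The traces.* Consider an odd flow that passes these probes. Let $P$ be a connector copy with trace $F[D,\mathbf x,\mathbf y]$, and put $Z=\{\mathbf x\}\cup\{\mathbf y\}$. Since $\partial D\subseteq Z$, the inner vertices of the trace form a union of components of $F-Z$.

For each such component $R$, Lemma C.1 gives an odd piece $C_R$ among the inner vertices of $P$. It contains every colour of $R$, has at most $N$ vertices, and is detected. Hence it has exactly one vertex of each colour, and all its vertices lie in $U$. By (2), the edges incident with $C_R$ map onto the edges of $F$ incident with $R$. All neighbours of $C_R$ outside it have colours in $Z$.

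Now form a reduct of $P$. Keep the pieces $C_R$, send every vertex whose colour lies in $Z$ to that colour, and merge the remaining vertices into any terminal. The edges at kept vertices are exactly those of the trace. Every edge of $D$ within $Z$ is also present, because it has a preimage in $P$. Deleting the other edges between terminals gives the trace, which thus lies in $\mathcal P$.

Proposition C.2 yields $\mathrm{cl}(\langle\mathcal P\rangle)\subseteq\mathrm{Gen}(\mathcal P)$. The reverse inclusion was noted in Section 2.2. □

This proof and Proposition B.3 show that a connected graph with an edge is counted exactly when it has no $\mathcal P$-tangle. A graph is counted exactly when all its components are. Searching for a tangle is a finite task, which proves Corollary 3.3(3).

*Proof of Corollary 3.4.* The network with $\mathrm{sat}(\mathcal P)$ also counts $F$, so $F$ has no $\mathrm{sat}(\mathcal P)$-tangle. Let $\mathcal T$ consist of the sides $S$ with $|V(S)|\le k$. This family is downward closed. It contains $S$ or $E\setminus S$ for every side $S$, because $F-\partial S$ is connected. It must therefore contain a star.

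Every vertex of $F$ has degree at least $k+1$, so $V(S)=\partial S$ for $S\in\mathcal T$. A bag star in $\mathcal T$ would give $|V(F)|\le k+1$, which is impossible. Hence $\mathcal T$ contains a connector star. The graph on the inner vertices of its connector is $F-(\{\mathbf x\}\cup\{\mathbf y\})$. This graph is induced by inner vertices of a member of $\mathcal P$. □

### C.3 Proof of Theorem 4.1

Let $\mathcal Q$ consist of the connectors all of whose reducts lie in $\overline{\mathcal P}$. Then $\mathcal P\subseteq\mathcal Q\subseteq\overline{\mathcal P}$, and $\mathcal Q$ is saturated. We verify the hypothesis of Proposition C.2.

*The probes.* Let $R$ be a region, $T$ a wiring, and $\gamma$ a map from the neighbours of $R$ outside $R$ to $V(T)$. For an $R$-piece $C$, define a connector $C_\gamma$. Its terminals and labels are those of $T$, and its inner graph is $C$. Each edge from $C$ to a vertex of colour $z\notin R$ is redirected to $\gamma(z)$. Call $(R,T,\gamma)$ *bad* if $R_\gamma\notin\overline{\mathcal P}$.

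For a bad triple, choose hosts $(H^i,\mathbf u^i,\mathbf v^i)$, $i=0,1$, that agree on $\mathcal P$ and differ on $R_\gamma$. The kernel of $R_\gamma$ is nonzero on one of them, so the kernel of $T$ equals one there. Since $T\in\mathcal P$, it equals one on both. The labels therefore define maps $g^i\colon V(T)\to V(H^i)$.

Let $X^i$ consist of $F-R$ and the categorical product $F[R]\times H^i$. Join $(v,p)$ to $z\notin R$ when $vz\in E(F)$ and $p$ is adjacent to $g^i(\gamma(z))$. Then
$$h(C,X^i)=\hom(C_\gamma,(H^i,\mathbf u^i,\mathbf v^i)).$$
So $(X^0,X^1)$ is a probe at $R$ that detects no $C$ with $C_\gamma\in\mathcal P$. We use one probe for each of the finitely many bad triples.

*The traces.* Consider an odd flow that passes these probes, a connector copy $P$, and a reduct $P'$ of its trace. Let $K$ and $\alpha$ define this reduct, and let $T$ be the wiring formed by the terminals of $P'$. Extend $\alpha$ arbitrarily to a map $V(F)\to V(T)$. For a component $R$ of $F[K]$, let $\gamma$ be the restriction of $\alpha$ to the neighbours of $R$ outside $R$. Then $P'$ is the parallel composition of $P'-K$ and these connectors $R_\gamma$.

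Every edge of the trace has a preimage in $P$. Applying $\alpha\circ\psi$ to all of $P$ therefore shows that $P'-K$ is a reduct of $P$.

For each component $R$, Lemma C.1 gives an odd $R$-piece $C$ among the inner vertices of $P$. Keeping $C$ and applying $\alpha\circ\psi$ elsewhere shows that $C_\gamma$ is a reduct of $P$, so $C_\gamma\in\mathcal P$. Every probe at $R$ detects $C$, so $(R,T,\gamma)$ is not bad.

All factors of $P'$ thus lie in $\overline{\mathcal P}$. Kernels multiply, so $P'\in\overline{\mathcal P}$. Hence the trace lies in $\mathcal Q$, and Proposition C.2 gives $\mathrm{cl}(\langle\mathcal P\rangle)\subseteq\mathrm{Gen}(\overline{\mathcal P})$.

*Equality.* Suppose that $\mathcal P$ is closed under parallel composition, and let $G\equiv_{\langle\mathcal P\rangle}H$. On the finite set $V(G)^{2k}\sqcup V(H)^{2k}$, the kernels of $\mathcal P$ span an algebra of functions. It contains the constants, by $J$. It therefore contains every function that is constant on the classes of points it does not separate, and in particular every kernel of $\overline{\mathcal P}$.

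By (1), the count of a composite is multilinear in the kernels of its connector copies. So the count of any member of $\langle\overline{\mathcal P}\rangle$ is the same linear combination of counts from $\langle\mathcal P\rangle$ on both $G$ and $H$. The two values agree. □

### C.4 Proof of Theorem 4.2

We use $k$-DHN with $k=w+1$. Let $\mathcal P_{\mathcal H}$ consist of the wirings and all local connectors whose inner components lie in $\mathcal H$. It is saturated and closed under parallel composition.

We have $\mathrm{Gen}(\mathcal P_{\mathcal H})=\mathcal W_w(\mathcal H)$. In one direction, the label sets of a construction form a tree decomposition of the torso on the vertices that are ever labelled; running intersection holds by [11, Lemma C.1]. Conversely, take a tree decomposition of the torso. The neighbourhood of each outside component is a clique of the torso, so it lies in a bag. Local connectors add the components and edges at their bags, wirings move between adjacent bags, and gluing joins the branches.

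Put $\mathcal H'=\mathrm{cl}(\mathcal H)$, which is hereditary by (S3).

*Upper bound.* For each region $R$ with $F[R]\notin\mathcal H'$, choose graphs $H^0\equiv_{\mathcal H}H^1$ that differ on $F[R]$. Form $X^i$ from $F-R$ and $F[R]\times H^i$ by joining $(v,p)$ to every neighbour of $v$ outside $R$. Then $h(C,X^i)=\hom(C,H^i)$. This gives a probe that detects no piece in $\mathcal H$.

Consider an odd flow that passes these probes. The trace of a wiring is a wiring, and the trace of a local connector is local. A piece consisting of inner vertices of a connector lies in $\mathcal H$, by heredity. Lemma C.1 therefore shows that every inner component of a trace lies in $\mathcal H'$. Proposition C.2 with $\mathcal Q=\mathcal P_{\mathcal H'}$ gives $\mathrm{cl}(\mathcal W_w(\mathcal H))\subseteq\mathcal W_w(\mathcal H')$.

*Lower bound.* By Theorem 4.1, it suffices to prove $\mathcal P_{\mathcal H'}\subseteq\overline{\mathcal P_{\mathcal H}}$. Kernels multiply, so we need only consider a local connector with one inner component $C\in\mathcal H'$ and no edges between terminals. Take two labelled hosts $H^0,H^1$ that agree on $\mathcal P_{\mathcal H}$. They agree on wirings. Hence either the kernel vanishes on both, or the labels determine images of the terminals in both.

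In the latter case, for $Y\subseteq V(C)$, let $H^i_Y$ be the subgraph of $C[Y]\times H^i$ induced by the pairs $(v,p)$ such that $p$ is adjacent to the images of all terminals adjacent to $v$. For $C'\in\mathcal H$, sort the homomorphisms $C'\to H^i_Y$ by their projections to $C$. This writes $\hom(C',H^i_Y)$ as a sum of kernels of $\mathcal P_{\mathcal H}$. Thus $H^0_Y\equiv_{\mathcal H}H^1_Y$, and so $\hom(C,H^0_Y)=\hom(C,H^1_Y)$.

Inclusion–exclusion over $Y$ isolates the homomorphisms whose projection to $C$ is onto. These projections are automorphisms, so their number is $|\mathrm{Aut}(C)|$ times the required kernel. The kernel therefore agrees on the two hosts. □
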